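# Non-Gaussian search directions and nonconvergence of randomised Itoh–Abe methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised Itoh–Abe methods are derivative-free descent schemes for nonsmooth optimisation. Riis, Ehrhardt, Quispel and Schönlieb proved almost sure stationarity of their accumulation points, and left open whether the iterates converge for Kurdyka–Łojasiewicz functions. We show that they need not. Let $n\ge3$, and let the directions be drawn independently from a bounded density of full support on $S^{n-1}$. Suppose the search line is not distributed as the span of a centred Gaussian vector. Then there is a convex Lipschitz function, with a sharp minimum along a segment, for which the limit set is almost surely the whole segment. This holds from every nonoptimal starting point and for all nonanticipating time steps between two positive bounds. There is also a nonconvex, semialgebraic Lipschitz function on which the method, with local steps, almost surely fails to converge. Conversely, Gaussian directions with suitably scaled time steps give almost sure convergence for every coercive convex function. Within this class of laws, convergence on convex functions therefore characterises the Gaussian ones.

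## 1 Introduction

Let $V:\mathbb R^n\to\mathbb R$ be locally Lipschitz and coercive, and suppose that the problem
$$\min_{x\in\mathbb R^n}V(x)$$
is to be solved from function values alone. The randomised Itoh–Abe methods of Riis, Ehrhardt, Quispel and Schönlieb [19] do this by solving a scalar equation on a random line. If the law of the lines has full support, the limit set of the iterates is almost surely a compact, connected set of Clarke stationary points [19, Section 3].

The conclusion of [19] proposes to strengthen this to convergence of the iterates for Kurdyka–Łojasiewicz (KL) functions. We show that no such strengthening is possible, even for convex functions, and we identify the direction laws responsible.

### 1.1 Randomised Itoh–Abe methods

Given an iterate $x^k$, a direction $d^k\in S^{n-1}$ and a time step $\tau_k>0$, put
$$H_k(z)=V(z)-V(x^k)+\frac{\|z-x^k\|^2}{\tau_k}.$$
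The method moves to a zero of $H_k$ on the line $x^k+\mathbb Rd^k$, so that
$$V(x^k)-V(x^{k+1})=\frac{\|x^{k+1}-x^k\|^2}{\tau_k}.\tag{1.1}$$
If $V$ is convex, then $H_k$ is strictly convex and has at most one zero on the line besides $x^k$. The method takes this zero if it exists, and otherwise stays at $x^k$.

For nonconvex $V$ there may be several zeros, and we use *local steps*. Among the points $z$ of the line with $H_k<0$ on the open segment $(x^k,z)$, the next iterate is one farthest from $x^k$. The choice $z=x^k$ is allowed, and ties are broken arbitrarily. For convex $V$ this is the step described above.

Throughout the paper we assume the following.

* The dimension is $n\ge3$, and $x^0$ is deterministic.
* The law $\Xi$ on $S^{n-1}$ has a bounded density and gives positive mass to every nonempty open set.
* There is a filtration $(\mathcal F_k)$ such that $d^k$ has law $\Xi$ and is independent of $\mathcal F_k$, while $d^k$, $\tau_k$ and $x^{k+1}$ are $\mathcal F_{k+1}$-measurable.
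* There are constants $0<\tau_{\min}\le\tau_{\max}<\infty$ with $\tau_k\in[\tau_{\min},\tau_{\max}]$.

We call such time steps *admissible*. They may depend on the past and on the current direction.

**Definition 1.1.** The law $\Xi$ is *Gaussian* if, for $d\sim\Xi$, the line $\mathbb Rd$ has the law of $\mathbb RZ$, where $Z\sim N(0,\Sigma)$ for some positive definite $\Sigma$.

Up to the sign of $d$, these are the angular central Gaussian laws [22], whose densities are proportional to $\langle\Sigma^{-1}d,d\rangle^{-n/2}$. They include the uniform law. In contrast, normalising a uniform sample from $[-1,1]^n$ gives a density proportional to $\|d\|_\infty^{-n}$, which is not Gaussian.

### 1.2 Related literature on convergence of iterates

For smooth functions, discrete gradient methods are analysed in [10, 11]. The standard KL theory [1, 2] combines a decrease condition such as (1.1) with a bound on a subgradient in terms of the step length. At a kink, Itoh–Abe steps give no such bound. Iterates are known to converge for randomised subspace descent on smooth definable functions [23]. The same is true of bounded subgradient sequences on Lipschitz semialgebraic functions with steps of order $1/k$ (see [15] and [6, Theorem 5]). Line searches along uniform random directions are studied for smooth convex functions in [21].

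The closest negative results concern other methods. Bolte and Pauwels [5] constructed smooth convex functions on which gradient descent with exact line search and block coordinate descent do not converge. Ríos-Zertuche [20] gave a nonconvergent subgradient sequence for a KL function. Kong [14] gave a convex semialgebraic mini-batch problem whose limit set is an interval, using steps that are not square summable. That mechanism is unavailable here, since (1.1) forces $\sum_k\|x^{k+1}-x^k\|^2<\infty$. Huang and Zhang [13] study a different failure of random direct search, in which stationarity is not reached.

Near a segment of minimisers, our iterates resemble a stochastic billiard in a thin tube; see [7, 8, 16] for such processes. We correct their drift with a Poisson equation, as is standard in stochastic approximation [3]. Our characterisation of Gaussian laws is a projective relative of Eaton's characterisation of spherical laws by regression [9], and of Blaschke's characterisation of ellipsoids by planar shadow boundaries.

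### 1.3 Contributions

Under the assumptions of Section 1.1, we prove three results.

1. For every non-Gaussian $\Xi$ there is a convex Lipschitz function, comparable to the distance from a segment, for which the limit set is almost surely that segment (Theorem 5.1). One function serves for all nonoptimal starting points and all admissible time steps. It satisfies the KL inequality with exponent $0$.
2. For every non-Gaussian $\Xi$ there is a nonconvex, semialgebraic Lipschitz function on which the method with local steps almost surely does not converge from any nonoptimal starting point (Theorem 5.3).
3. For Gaussian $\Xi$, an explicit choice of time steps gives almost sure convergence for every coercive convex function (Theorem 6.2). For the uniform law, constant time steps suffice.

The first and third results together characterise the Gaussian laws (Corollary 6.3).

The examples rest on the following mechanism. Near a sharp minimum, an Itoh–Abe step crosses the sublevel set and lands at almost the same height. The iterates therefore travel an infinite distance inside a shrinking tube. When $\Xi$ is not Gaussian, the axis and cross-section of the tube can be chosen so that this motion has a drift along the axis.

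Section 2 estimates the dissipation. Section 3 finds the axis, and Section 4 the cross-section. The examples are built in Section 5, and Gaussian directions are treated in Section 6.

## 2 Dissipation near segments of minimisers

Only the line $\mathbb Rd^k$ matters. After multiplying the directions by independent random signs, we may therefore assume that $\Xi$ is symmetric.

When discussing one step, we write $x,x',d,\tau,H$ for $x^k,x^{k+1},d^k,\tau_k,H_k$. We put $w=w_k=V(x)$ and $w'=V(x')$, and we denote conditioning on $\mathcal F_k$ by $\mathbb E_k$ and $\mathbb P_k$. The orthogonal projection onto $e^\perp$ is $P_e$. Positive constants $c,C$ may change from line to line. We repeatedly use that spherical caps of a fixed radius have $\Xi$-mass bounded below, which follows from full support and compactness.

**Lemma 2.1.** *Let $U\ge V$ be convex with $U(x)=V(x)$. Suppose the search line contains a point $z$ with $U(z)\le V(x)-\delta$, where $\delta>0$. Then $H<0$ at all points of $(x,z]$ whose distance from $x$ is less than $\tau_{\min}\delta/\|z-x\|$. In particular,*
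$$\|x'-x\|\ge\min\{\|z-x\|,\ \tau_{\min}\delta/\|z-x\|\}.$$

*Proof.* At distance $s$ from $x$ on this segment, $H\le-\delta s/\|z-x\|+s^2/\tau_{\min}$. ∎

**Definition 2.2.** A function $V$ is *tubular*, with constant $K\ge1$, if it is the minimum of finitely many convex functions $V_i$ satisfying
$$K^{-1}\operatorname{dist}(\cdot,M_i)\le V_i\le K\operatorname{dist}(\cdot,M_i).$$
Here $M_i$ is a segment with unit direction $e_i$. We write
$$M=\bigcup_iM_i,\qquad \zeta=\sum_i\|P_{e_i}d\|^{-1}.$$

By *the data* we mean $\Xi$, the segments, $K$, $\tau_{\min}$ and $\tau_{\max}$. Since the density is bounded and $n\ge3$,
$$\mathbb P(\|P_ed\|\le r)\le Cr^2\quad\text{uniformly in }e\in S^{n-1},\qquad \mathbb P(\zeta>r)\le Cr^{-2}.\tag{2.1}$$

**Lemma 2.3.** *Let $V$ be tubular and $x^0\notin M$. Almost surely $w_k>0$ for all $k$, and*

1. $\|x'-x\|\le2Kw\zeta$;
2. $\mathbb E_k[w-w']\ge cw^2$;
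3. $\mathbb E_k\log(w/w')\le Cw\,(1+\log_+(1/w))$.

*The constant $C$ depends only on the data, and $c$ depends also on $w_0$.*

*Proof.* Assume inductively that $w>0$. The segment $[x,x']$ lies in $\{V\le w\}$. This set is covered by cylinders of radius $Kw$ about the $M_i$, and the $i$th cylinder meets the search line in an interval of length at most $2Kw/\|P_{e_i}d\|$. This proves (1).

Choose $i$ with $V_i(x)=w$. Consider the ball of radius $w/(2K)$ about the point of $M_i$ nearest to $x$. On this ball $V_i\le w/2$, and its points are at distance between $w/(2K)$ and $2Kw$ from $x$. The search line meets it with probability bounded below. In that event, Lemma 2.1 gives $\|x'-x\|\ge\min\{w/(2K),\tau_{\min}/(4K)\}$. Now (2) follows from (1.1) and $w\le w_0$.

For (3), we bound the probability that $\log(w/w')>r$ in two ways. First, $1-w'/w\le Cw\zeta^2$ by (1) and (1.1). By (2.1), the probability is at most $Cw/\min\{r,1\}$.

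Second, on this event the line passes within $Kwe^{-r}$ of a point of some $M_i$, and that point is at distance at least $w/K$ from $x$. Thus $d$ lies within $Ce^{-r}$ of a fixed two-dimensional subspace containing $M_i-x$. This has probability at most $Ce^{-r}$.

Integrating the smaller of the two bounds over $r>0$ gives (3). In particular, $w'>0$ almost surely. ∎

Put $\Lambda(w)=\log(1+\log_+(1/w))$, with $\Lambda(0)=\infty$.

**Lemma 2.4.** *In the same setting, $\mathbb E\sum_kw_k^2<\infty$, and almost surely $\sum_kw_k=\infty$. For every stopping time $T$, with $w_\infty=0$,*
$$\mathbb E\Lambda(w_T)\le\Lambda(w_0)+C\,\mathbb E\sum_{k<T}w_k.\tag{2.2}$$

*Proof.* Summing Lemma 2.3(2) gives the first claim, so $w_k\to0$. By Lemma 2.3(3) and concavity of the logarithm, $\mathbb E_k[\Lambda(w')-\Lambda(w)]\le Cw$. Monotone convergence gives (2.2).

Finally, fix $B>0$ and let $T$ be the first $k$ with $w_0+\dots+w_k>B$. The right side of (2.2) is finite, so $T<\infty$ almost surely. ∎

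## 3 A characterisation of Gaussian directions

Let $e$ be a unit vector, let $d\sim\Xi$, and put $\theta=P_ed/\|P_ed\|$. There is a unique vector $v(e)$ such that
$$\langle v(e),e\rangle=1\quad\text{and}\quad\mathbb E[\eta\theta]=0,\qquad\text{where }\eta=\frac{\langle v(e),d\rangle}{\|P_ed\|}.\tag{3.1}$$
Indeed, (3.1) is a square linear system. A solution $v$ of the homogeneous system satisfies $v\perp e$ and $\mathbb E\langle v,\theta\rangle^2=0$, so $v=0$.

By (2.1), the variables $\|P_ed\|^{-1}$ are uniformly integrable. Hence the coefficients of the system, and therefore $v(e)$, are continuous in $e$. Also $v(-e)=-v(e)$. We extend $v$ to $\mathbb R^n$ by $v(\lambda e)=\lambda v(e)$, so that $\langle v(z),z\rangle=\|z\|^2$.

**Definition 3.1.** The direction $e$ is *unbalanced* if $\mathbb E[\eta\psi(\theta)]\ne0$ for some continuous $\psi:S^{n-1}\to\mathbb R$.

The set of unbalanced directions is symmetric. It is open, again by uniform integrability.

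**Proposition 3.2.** *If $\Xi$ is not Gaussian, there is an unbalanced direction.*

*Proof.* Suppose there is none. For $\xi\ne0$ and $\delta>0$, define
$$F(\xi)=\mathbb E\log|\langle\xi,d\rangle|,\qquad F_\delta(\xi)=\tfrac12\mathbb E\log(\langle\xi,d\rangle^2+\delta^2).$$
Since the density is bounded, $F$ is finite and continuous, and $F_\delta\to F$ pointwise as $\delta\to0$. We will show that the level sets of $F$ are ellipsoids.

*Step 1. For the rotation-invariant measure on orthonormal pairs $(\xi,e)$,*
$$\int|\langle v(e),\nabla F_\delta(\xi)\rangle|\,\mathrm d(\xi,e)\to0\qquad(\delta\to0).\tag{3.2}$$

Write $s=\langle\xi,d\rangle$ and $\varrho=\|P_ed\|$. Applying the hypothesis to $\psi(\theta)=\langle\xi,\theta\rangle/(\langle\xi,\theta\rangle^2+\delta^2)$ gives
$$\langle v(e),\nabla F_\delta(\xi)\rangle=\mathbb E[\langle v(e),d\rangle k_\delta(d)],\qquad k_\delta=\frac{s}{s^2+\delta^2}-\frac{s}{s^2+\delta^2\varrho^2}.$$
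The kernels $k_\delta$ tend to zero uniformly on $\{|s|\ge h\}$ for each $h>0$.

They are also bounded in $L^1(S^{n-1})$. To see this, write $d=s\xi+\sqrt{1-s^2}\,\omega$ with $\omega$ a unit vector in $\xi^\perp$. The surface element is at most $\mathrm ds\,\mathrm d\omega$, and $\varrho\ge\varrho_0:=\|P_e\omega\|$. Therefore $\int|k_\delta|\,\mathrm ds\le2\log(1/\varrho_0)$, which is integrable in $\omega$.

Let $m(d)$ be $d$ multiplied by the density of $\Xi$ at $d$, and let $d^*=d-2s\xi$. Since $k_\delta(d^*)=-k_\delta(d)$,
$$|\langle v(e),\nabla F_\delta(\xi)\rangle|\le C\int_{S^{n-1}}|k_\delta(d)|\,\|m(d)-m(d^*)\|.$$
Averaging over rotations $O$ bounds the integral in (3.2) by $C\int|k_\delta|\,\mu(2|s|)$, where
$$\mu(h)=\sup_{\|d-d'\|\le h}\int\|m(Od)-m(Od')\|\,\mathrm dO.$$
The function $\mu$ is bounded. Approximating $m$ in $L^1$ by continuous functions shows that $\mu(h)\to0$ as $h\to0$. This proves (3.2).

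*Step 2. The map $v$ sends every hyperplane onto a hyperplane.*

All subspaces in this proof are linear. For a subspace $E$, put $\sigma(E)=\operatorname{span}v(E)$. The orthogonal projection $\sigma(E)\to E$ is onto, since otherwise some nonzero $z\in E$ would be orthogonal to $v(z)$. Hence $\dim\sigma(E)\ge\dim E$.

By (3.2), there is a sequence $\delta\to0$ along which $\int|\langle v(e),\nabla F_\delta(\xi)\rangle|\,\mathrm de\to0$ for almost every unit $\xi$. Here $e$ ranges over the unit vectors of $\xi^\perp$. If $\sigma(\xi^\perp)=\mathbb R^n$ for such a $\xi$, then $\nabla F_\delta(\xi)\to0$. This is impossible because $\langle\xi,\nabla F_\delta(\xi)\rangle\to1$. The set of $\xi$ with $\sigma(\xi^\perp)=\mathbb R^n$ is thus null. It is also open, so it is empty.

For a hyperplane $E$, the projection $\sigma(E)\to E$ is consequently bijective. Its composition with $v|_E$ is continuous and homogeneous, and has positive inner product with the identity away from $0$. After normalisation it is homotopic to the identity on the unit sphere of $E$, so it is onto. Hence $v(E)=\sigma(E)$.

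*Step 3. There is an invertible matrix $A$ with $v(e)\in\mathbb RAe$ for all $e$.*

We first show that $\sigma$ is injective on hyperplanes. Suppose $E_1\ne E_2$ and $\sigma(E_1)=\sigma(E_2)=E'$. The open set $U=\{z:v(z)\notin E'\}$ contains the nonzero normals of $E'$ and is disjoint from $E_1\cup E_2$. If a hyperplane $E$ meets $U$, then $\sigma(E)\cap E'$ has dimension $n-2$. Comparing dimensions gives
$$\sigma(E\cap E_1)=\sigma(E)\cap E'=\sigma(E\cap E_2).\tag{3.3}$$

Fix $z_0\in U$. Given $q\in E_2\setminus E_1$, write $q=q_1+\lambda z_0$ with $q_1\in E_1$ and $\lambda\ne0$. Choose an $(n-2)$-dimensional subspace $G\subset E_1$ containing $q_1$. For $q'\in E_2$ near $q$, the point $z=(q'-q_1)/\lambda$ lies in $U$. The hyperplane $E=G+\mathbb Rz$ contains $q'$ and meets $E_1$ in $G$. By (3.3), $v(q')$ lies in the $(n-2)$-dimensional space $\sigma(G)$.

Taking $E=(E_1\cap E_2)+\mathbb Rz_0$ in (3.3) shows that $\sigma(E_1\cap E_2)$ also has dimension $n-2$. Thus $v(E_2)=E'$ is covered by countably many proper subspaces, which is impossible. This proves injectivity.

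Next, Step 2 shows that $\xi\notin\sigma(\xi^\perp)$. So $\sigma(\xi^\perp)$ has a unique unit normal $\nu(\xi)$ with $\langle\nu(\xi),\xi\rangle>0$. The map $\nu$ is continuous and homotopic to the identity of $S^{n-1}$, hence onto. Thus $\sigma$ is a bijection of the dual projective space. It preserves collinearity, since hyperplanes containing an $(n-2)$-dimensional subspace $G$ are sent to hyperplanes containing $\sigma(G)$.

The fundamental theorem of projective geometry [4, Section 5.4] states that a bijection of a real projective space of dimension at least two which preserves collinearity is induced by an invertible linear map. Hence $\sigma(E)=AE$ for all hyperplanes $E$. Intersecting over the hyperplanes containing $e$ proves the claim.

*Step 4. The law $\Xi$ is Gaussian.*

Since $\|v(e)\|\ge1$ for unit $e$, (3.2) holds with $Ae$ in place of $v(e)$. The expression inside the absolute value is then linear in $e\in\xi^\perp$, so its mean absolute value controls its maximum. For every skew-symmetric $J$ we have $J\xi\perp\xi$, and therefore
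$$\langle AJ\xi,\nabla F_\delta(\xi)\rangle\to0\quad\text{in }L^1(S^{n-1}).$$
As $\nabla F_\delta(\lambda\xi)=\lambda^{-1}\nabla F_{\delta/\lambda}(\xi)$ for $\lambda>0$, the convergence also holds in $L^1_{\rm loc}(\mathbb R^n\setminus\{0\})$. Integrating along the flow of $AJ$ gives $F\circ\exp(tAJ)=F$ almost everywhere, and hence everywhere.

The function $\exp F$ is continuous, positive and homogeneous of degree one. The linear maps preserving it therefore form a compact group, which preserves some positive definite form $\langle\Sigma\xi,\xi\rangle$. The Lie algebra of this group contains all the matrices $AJ$, so it has dimension at least $n(n-1)/2$. The group thus contains all rotations of the form, and
$$F(\xi)=\tfrac12\log\langle\Sigma\xi,\xi\rangle+\text{const}.$$

The law of $Z/\|Z\|$, for $Z\sim N(0,\Sigma)$, gives the same function up to a constant. It remains to note that $F$, up to a constant, determines the symmetric law $\Xi$. Away from the origin, the Fourier transform of $\log|s|$ is $-\pi/|t|$. So for $\hat g\in C_c^\infty(\mathbb R^n\setminus\{0\})$ we have $\int g=0$ and
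$$\int Fg=-\frac12\,\mathbb E\int_{\mathbb R}\hat g(td)\,\frac{\mathrm dt}{|t|}.$$
Taking for $\hat g$ a radial cutoff times a smooth function of the direction recovers $\Xi$. ∎

## 4 Drift along a tube

In this section $e$ is a fixed unbalanced direction, and $\theta,\eta$ are as in (3.1).

### 4.1 Choice of cross-section

Spherical harmonics span a dense space of continuous functions. Hence there is a homogeneous harmonic polynomial $\phi$ on $e^\perp$ with $\mathbb E[\eta\phi(\theta)]\ne0$. Its degree $l$ is odd, because $\Xi$ is symmetric. Define
$$\Gamma_a(y)=\tfrac12(\|y\|^2-1)+a\phi(y),\qquad\Omega_a=\{y\in e^\perp:\|y\|\le2,\ \Gamma_a(y)\le0\}.$$
For small $|a|$, we have $\nabla^2\Gamma_a\ge\frac12I$ on $\{\|y\|\le2\}$. Then $\Omega_a$ is a strictly convex semialgebraic body, and its gauge satisfies $N_a(y)=(1+O(a))\|y\|$.

For $y\in\partial\Omega_a$, define $\lambda_a=\lambda_a(y,\theta)$ by
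$$(y+\mathbb R\theta)\cap\Omega_a=[y,\,y+\lambda_a\theta].$$

**Lemma 4.1.** *After multiplying $\phi$ by a nonzero constant, there is a polynomial $g$ such that*
$$\Delta_a(y):=\lambda_a\eta+ag(y+\lambda_a\theta)-ag(y)$$
*satisfies $\mathbb E\Delta_a(y)=a+O(a^2)$, uniformly in $y\in\partial\Omega_a$.*

*Proof.* Let $y^\theta=y-2\langle y,\theta\rangle\theta$ be the reflection of $y$. The number $\lambda_a$ solves
$$\langle y,\theta\rangle+\frac\lambda2+a\,\frac{\phi(y+\lambda\theta)-\phi(y)}\lambda=0.$$
The quotient is a polynomial, and the equation also holds in the tangent case $\lambda_a=0$. Hence
$$\lambda_a=-2\langle y,\theta\rangle-aD(y,\theta)+O(a^2),\qquad D(y,\theta)=\frac{\phi(y)-\phi(y^\theta)}{\langle y,\theta\rangle}.$$
By (3.1), $\mathbb E[\lambda_a\eta]=ab(y)+O(a^2)$, where $b(y)=-\mathbb E[\eta D(y,\theta)]$ is a polynomial.

We claim that $b$ has nonzero mean on the unit sphere of $e^\perp$. Let $Q_j$ be the zonal polynomial of degree $j$ for this sphere, with $Q_j(1)=1$. By the Funk–Hecke formula [12, Chapter 3], the mean of $\phi$ over $\{\langle y,\theta\rangle=s\}$ is $Q_l(s)\phi(\theta)$. The mean of $D(\cdot,\theta)$ is therefore $2c_l\phi(\theta)$, where $c_l$ is the spherical mean of $Q_l(s)/s$.

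For even $j\ge2$, divide the recurrence
$$(2j+n-3)\,sQ_j=(j+n-3)Q_{j+1}+jQ_{j-1}$$
by $s$ and take means. This gives $(j+n-3)c_{j+1}=-jc_{j-1}$. Since $c_1=1$, we get $c_l\ne0$. The mean of $b$ is $-2c_l\mathbb E[\eta\phi(\theta)]\ne0$, and we scale $\phi$ to make it $1$.

The operator $(\mathcal Tg)(y)=\mathbb Eg(y^\theta)$ acts on the finite-dimensional space of polynomials of degree at most $l$, restricted to the sphere. It is self-adjoint in $L^2$, and
$$\langle g,g-\mathcal Tg\rangle=\tfrac12\,\mathbb E\int|g(y)-g(y^\theta)|^2\,\mathrm dy.$$
Since $\theta$ has full support, the kernel of $I-\mathcal T$ consists of the constants. Hence there is a polynomial $g$ with $g-\mathcal Tg=b-1$ on the sphere.

For $y\in\partial\Omega_a$, we have $\|y\|=1+O(a)$ and $y+\lambda_a\theta=y^\theta+O(a)$. Thus
$$\mathbb E\Delta_a(y)=a\,(b+\mathcal Tg-g)(y)+O(a^2)=a+O(a^2).\qquad∎$$

### 4.2 Itoh–Abe steps in the tube

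For a segment $q+[0,1]e$, use the affine coordinates
$$t(x)=\langle v(e),x-q\rangle,\qquad y(x)=P_e(x-q).$$
Let $g_a$ be the positively homogeneous extension of $ag|_{\partial\Omega_a}$, and set
$$W_a=\sqrt{N_a(y)^2+\operatorname{dist}(t,[0,1])^2},\qquad L_a=t+g_a(y).\tag{4.1}$$
Both functions are globally Lipschitz, uniformly for small $|a|$. The function $W_a$ is convex, semialgebraic and uniformly comparable to the distance from the segment.

We take $a>0$ so small that $\mathbb E\Delta_a\ge a/2$ and $|L_a-t|\le W_a$. For $a<0$ the drift is reversed. We then replace $t$ by $1-t$, $L_a$ by $1-L_a$, and the endpoint $q$ by $q+e$. The two lemmas below hold in that case with $|a|$ in place of $a$.

In both lemmas, $V$ is tubular and $q+[0,1]e$ is one of its segments. The first gives the drift away from the endpoints.

**Lemma 4.2.** *Given $C_0$, there are $r\ge1$ and $\alpha>0$, depending only on $C_0$, $a$ and the data, with the following property. Let $0<w\le\alpha$, and put*
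$$\mathcal N=\{z:\|z-x\|\le2Krw,\ w/2\le V(z)\le2w\}.$$
*Let $\Psi$ be a Borel function, and assume that*

* *(a) $V=\kappa N_a(y)-\gamma$ on $\mathcal N$, for some $\kappa\in[1,2]$ and $\gamma\in[0,w]$;*
* *(b) $\Psi(x')-\Psi(x)\ge L_a(x')-L_a(x)$ whenever $x'\in\mathcal N$;*
* *(c) $\Psi(x')-\Psi(x)\ge-C_0w\zeta$ in all cases.*

*Then $\mathbb E_k[\Psi(x')-\Psi(x)]\ge aw/8$.*

*Proof.* Put $u=N_a(y(x))\in[w/2,2w]$ and $\hat y=y(x)/u\in\partial\Omega_a$. Suppose $\zeta\le r$. By Lemma 2.3(1) and (1.1), $x'\in\mathcal N$ if $\alpha$ is small in terms of $r$. Write $x'-x=u\lambda d/\|P_ed\|$. Then (1.1) becomes
$$N_a(\hat y+\lambda\theta)=1-\varepsilon\lambda^2,\qquad\varepsilon=\frac{u}{\kappa\tau\|P_ed\|^2}\le Cr^2w.$$

If $\lambda=0$, then $\lambda_a=0$. Otherwise $V$ would decrease at a linear rate along the search line, and the method would move.

If $\lambda\ne0$, then $\lambda$ lies strictly between $0$ and $\lambda_a$. Strong convexity and Lipschitz continuity of $\Gamma_a$ give
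$$\tfrac14\lambda(\lambda_a-\lambda)\le-\Gamma_a(\hat y+\lambda\theta)\le C\big(1-N_a(\hat y+\lambda\theta)\big)=C\varepsilon\lambda^2.$$

In both cases $|\lambda-\lambda_a|\le Cr^2w$. Since $|\eta|\le C\zeta$, on $\{\zeta\le r\}$ we obtain
$$L_a(x')-L_a(x)=u\big(\lambda\eta+g_a(\hat y+\lambda\theta)-g_a(\hat y)\big)\ge u\Delta_a(\hat y)-Cr^3w^2.$$
Moreover, $|\Delta_a|\le C\zeta$, and $\mathbb E[\zeta\mathbf 1_{\zeta>r}]\le C/r$ by (2.1). Using (b) and (c),
$$\mathbb E_k[\Psi(x')-\Psi(x)]\ge\frac{aw}4-\frac{C(1+C_0)w}r-Cr^3w^2.$$
Choose $r$ large, and then $\alpha$ small. ∎

The second lemma lets the iterates leave an endpoint.

**Lemma 4.3.** *Let $V_i$ be the piece of $V$ belonging to $q+[0,1]e$, and suppose no other segment through $q$ is parallel to $e$. For every $R\ge1$ there are $p,\alpha>0$, depending only on $R$ and the data, with the following property. If $0<V_i(x)=w\le\alpha$ and $\|x-q\|\le Rw$, then*
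$$\mathbb P_k\big(t(x')\ge Rw\ \text{and}\ V(x')=V_i(x')\big)\ge p.$$

*Proof.* Fix $R'$ large in terms of $R$. With probability bounded below, the search line contains a point $z$ within $w/(2K)$ of $q+R'we$. For small $w$ we have $V_i(z)\le w/2$, and Lemma 2.1 gives $H<0$ on $(x,z]$. Orient $d$ towards $z$, so that $\|d-e\|\le CR/R'$.

Steps have length at most $\sqrt{\tau_{\max}w}$, so for small $w$ only the segments through $q$ matter. The distance of $x+sd$ from each of the other such segments is at least $c|s|-Rw$. For $s<0$, the same bound holds for its distance from $q+[0,1]e$. Here $c$ does not depend on $R'$, once $R'$ is large.

Put $s_0=(K+R+1)w/c$. A backward step is shorter than $s_0$, and at forward distances beyond $s_0$ all pieces other than $V_i$ exceed $w$. Take $R'$ so large that $\|z-x\|>s_0$ and $t(z)>\max\{t(x),Rw\}$. Then $x'$ lies beyond $z$, and both conclusions hold. ∎

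## 5 Nonconvergence for non-Gaussian directions

### 5.1 A convex example

**Theorem 5.1.** *Suppose $\Xi$ is not Gaussian. There are a segment $M$ of length one, a constant $K$, and a convex, globally Lipschitz function $V$ with*
$$K^{-1}\operatorname{dist}(\cdot,M)\le V\le K\operatorname{dist}(\cdot,M),$$
*such that the following holds. For every $x^0\notin M$, all bounds $\tau_{\min},\tau_{\max}$ and all admissible time steps, the set of accumulation points of $(x^k)$ is almost surely $M$.*

*Proof.* Let $e$ be an unbalanced direction, given by Proposition 3.2, and let $M=[0,1]e$. We combine the functions (4.1) so that the drift changes sign infinitely often as the objective value decreases.

*Step 1. The form of $V$.* For $j\ge1$, let $\kappa_j=1+2^{-j}$ and $U_j=\kappa_jW_{a_j}$. Here $a_j\ne0$ has sign $(-1)^j$ and is so small that Section 4.2 applies and $|U_j-\kappa_jW_0|\le2^{-j-3}W_0$. Then
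$$W_0\le U_j\le2W_0,\qquad U_j-U_i\ge2^{-j-2}W_0\quad(i>j).$$
We will choose levels $0<\beta_j<\alpha_j\le1$ and offsets $\gamma_j$ satisfying
$$\gamma_j=2^{-j-4}\beta_j,\qquad4\alpha_{j+1}\le\gamma_j,\tag{5.1}$$
and define
$$V=\sup_{j\ge1}\,(U_j-\gamma_j).$$
For any such choice, $V$ is convex and globally Lipschitz. Since $\gamma_j\to0$, we have $W_0\le V\le2W_0$. Thus $V$ is tubular, with a constant $K$ that does not depend on the levels.

We claim that
$$V=U_j-\gamma_j\quad\text{on }\{\beta_j/2\le V\le2\alpha_j\}.\tag{5.2}$$
On this set, $\beta_j/4\le W_0\le2\alpha_j$. For $i<j$ we have $U_i-\gamma_i\le4\alpha_j-\gamma_{j-1}\le0<V$. For $i>j$ we have $U_i\le U_j-\gamma_j$. This proves (5.2).

*Step 2. Drift in the $j$th range of levels.* Write $t_j=t$ for even $j$ and $t_j=1-t$ for odd $j$. Let $L=L_{a_j}$, with the convention of Section 4.2, so that $|L-t_j|\le2V$.

We claim that there are $A_j,c_j,\bar\alpha_j>0$, independent of the levels, with the following property. If $\alpha_j\le\bar\alpha_j$ and the time steps lie in $[1/j,j]$, then $\Psi_j=\max\{L,A_jV\}$ satisfies
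$$\mathbb E_k[\Psi_j(x')-\Psi_j(x)]\ge c_jw\quad\text{whenever }\beta_j\le w\le\alpha_j\text{ and }t_j(x)\le1-1/j.\tag{5.3}$$

Suppose first that $L(x)\ge A_jw$. Then
$$\Psi_j(x')-\Psi_j(x)\ge L(x')-L(x)\ge-C_0w\zeta,$$
with $C_0$ independent of $A_j$. Take $r$ from Lemma 4.2. Since $t_j(x)\ge(A_j-2)w$, we can choose $A_j$ large and $\bar\alpha_j$ small so that $0\le t_j\le1$ on $\mathcal N$. By (5.2), the lemma applies and gives a drift of at least $|a_j|w/8$.

Suppose next that $L(x)<A_jw$. Then $x$ is within $Rw$ of the endpoint of $M$ where $t_j=0$, for some fixed $R\ge A_j+3$. By Lemma 4.3, $L(x')\ge(A_j+1)w$ with probability at least $p$. In all cases $\Psi_j(x')\ge A_jw'$, so
$$\mathbb E_k[\Psi_j(x')-\Psi_j(x)]\ge pw-A_j\mathbb E_k[w-w'].$$
Lemma 2.3(3) gives $\mathbb E_k[w-w']\le Cw^2(1+\log_+(1/w))$. The drift is therefore at least $pw/2$ if $\bar\alpha_j$ is small. This proves (5.3).

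Decreasing $\bar\alpha_j$ further, we also have $0\le\Psi_j\le2$ on $\{V\le\bar\alpha_j\}$.

*Step 3. Choice of levels.* Inductively, choose $\alpha_j\le\min\{1,\bar\alpha_j\}$ in accordance with (5.1). Then choose $\beta_j<\alpha_j$ so small that
$$\Lambda(\beta_j)\ge2^j(\alpha_j^{-1}+c_j^{-1}).\tag{5.4}$$
This defines $V$ without reference to a starting point or to time steps.

*Step 4. The limit set.* Fix $x^0\notin M$ and admissible time steps. Let $j$ be so large that $[\tau_{\min},\tau_{\max}]\subset[1/j,j]$. Let $T_j'$ be the first $k$ with $w_k\le\alpha_j$. Let $T_j$ be the first $k\ge T_j'$ with $w_k<\beta_j$ or $t_j(x^k)>1-1/j$. Both are almost surely finite, since $w_k\to0$.

By Lemma 2.4, and by (5.3) with optional stopping,
$$\mathbb E\sum_{k<T_j'}w_k\le\alpha_j^{-1}\,\mathbb E\sum_kw_k^2\le\frac C{\alpha_j},\qquad\mathbb E\sum_{T_j'\le k<T_j}w_k\le\frac2{c_j}.$$
Now (2.2), Markov's inequality and (5.4) give
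$$\mathbb P(w_{T_j}<\beta_j)\le C2^{-j},$$
with $C$ independent of $j$. By the Borel–Cantelli lemma, almost surely $t_j(x^{T_j})>1-1/j$ for all large $j$.

Since $0<w_{T_j}\le\alpha_j\to0$, both endpoints of $M$ are accumulation points. All accumulation points lie in $M$. They form a connected set, because the iterates are bounded and their increments tend to zero. The limit set is therefore $M$. ∎

**Remark 5.2.** If $x\notin M$ and $p\in\partial V(x)$, convexity gives $V(x)\le\|p\|\operatorname{dist}(x,M)$, so $\|p\|\ge1/K$. This is the KL inequality with the linear desingularising function $s\mapsto Ks$. Thus no assumption on the KL exponent can restore convergence.

### 5.2 A semialgebraic example

The preceding function has infinitely many pieces. If convexity is dropped, four pieces suffice, because the drift can follow a closed curve.

**Theorem 5.3.** *Suppose $\Xi$ is not Gaussian. There is a globally Lipschitz semialgebraic function $V$, comparable to the distance from the boundary $M$ of a planar parallelogram, with the following property. For every $x^0\notin M$ and all admissible time steps, the iterates with local steps almost surely do not converge.*

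*Proof.* The unbalanced directions form a nonempty, open, symmetric set. Choose linearly independent $e_1,e_2$ in it, and put $e_3=-e_1$ and $e_4=-e_2$. Let $q_1=0$, $q_{i+1}=q_i+e_i$ and $M_i=q_i+[0,1]e_i$.

For one small $a>0$, let $V_i$, $t_i$ and $L_i$ be the functions $W_a$, $t$ and $L_a$ that Section 4 associates with $M_i$. Set $V=\min_iV_i$. This function is tubular, Lipschitz and semialgebraic.

We will show that every point of $M$ has an open neighbourhood $O$, a constant $c>0$ and a locally bounded Borel function $\Psi$ such that
$$\mathbb E_k[\Psi(x')-\Psi(x)]\ge cw\quad\text{whenever }x\in O\setminus M.\tag{5.5}$$

This implies the theorem. By optional stopping, the sum of the $w_k$ from any fixed time until the next exit from $O$ has finite expectation. By Lemma 2.4, the iterates almost surely do not stay in $O$ from that time on. Finitely many such neighbourhoods cover $M$, and any limit would lie in $M$.

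At an interior point of $M_i$, (5.5) follows from Lemma 4.2 with $\Psi=L_i$. The four vertices are treated alike, so consider the one where $M_1$ ends and $M_2$ begins. Move it to the origin, and subtract $1$ from $t_1$ and $L_1$.

Near the origin, $V=\min\{V_1,V_2\}$, and $V_1,V_2,L_1,L_2$ are positively homogeneous. Since $\|x'-x\|^2\le\tau_{\max}w$, we may work with these homogeneous functions when $O$ is small. They satisfy $\|z\|\le C(V_1(z)+V_2(z))$.

Say that $z$ has *type 1* if $V_1(z)<V_2(z)$, and *type 2* otherwise. By Lemma 2.3(1),
$$\|x\|+\|x'\|\le Cw\zeta\quad\text{if }x\text{ and }x'\text{ have different types}.\tag{5.6}$$
For parameters $A\ge1$ and $\varepsilon_1,\varepsilon_2\in(0,1]$, define
$$\Psi=\begin{cases}\varepsilon_1L_1&\text{at points of type 1},\\ \varepsilon_2V+(L_2-AV)_+&\text{at points of type 2}.\end{cases}$$
Then $|\Psi(z)|\le C\|z\|$, with $C$ independent of the parameters. We distinguish four cases, always with $w$ small.

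*Case 1: $x$ has type 2 and $L_2(x)\ge Aw$.* If $x'$ has type 2, then
$$\Psi(x')-\Psi(x)\ge L_2(x')-L_2(x)+(A-\varepsilon_2)(w-w')\ge L_2(x')-L_2(x).$$
Together with (5.6), this gives hypothesis (c) of Lemma 4.2, with $C_0$ independent of the parameters. This determines $r$. Fix $A$ so large that $V_2<V_1$ and $t_2>0$ on $\mathcal N$. The lemma then gives (5.5).

*Case 2: $x$ has type 1 and $\|x\|\ge Rw$.* If $x'$ has type 1, the increment of $\Psi/\varepsilon_1$ equals that of $L_1$. Otherwise $\Psi(x')\ge0$, and the increment is at least $-Cw\zeta$ by (5.6). Fix $R$, independently of $\varepsilon_1$ and $\varepsilon_2$, so large that $V_1<V_2$ and $t_1<0$ on $\mathcal N$. Lemma 4.2 applied to $\Psi/\varepsilon_1$ gives (5.5).

Enlarge $R$ so that $R\ge A+2$, and so that $\|x\|\le Rw$ whenever $x$ has type 2 and $L_2(x)<Aw$. In the remaining two cases we then have
$$\|x\|\le Rw,\qquad\Psi(x')\ge-C\varepsilon_1(R+\zeta)w.\tag{5.7}$$

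*Case 3: $x$ has type 2 and $L_2(x)<Aw$.* Here $\Psi(x)=\varepsilon_2w$. By Lemma 4.3, with probability at least $p$ the point $x'$ has type 2 and $L_2(x')\ge(A+1)w$. On this event $\Psi(x')\ge w$. By (5.7), the drift is at least $(p-\varepsilon_2-CR\varepsilon_1)w$.

*Case 4: $x$ has type 1 and $\|x\|<Rw$.* We claim that $x'$ has type 2 with probability bounded below.

Rescale space by $1/w$. Then $X=x/w$ lies in the compact set $\mathcal X=\{z:V_1(z)=1,\ \|z\|\le R\}$. The step is determined by $\min\{h_1,h_2\}$, where
$$h_i(z)=V_i(z)-1+w\|z-X\|^2/\tau.$$
The set $\Pi=\{V_1=1,\ V_2<1\}$ is relatively open in the convex hypersurface $\{V_1=1\}$, and it contains $e_2/V_1(e_2)$. Every segment in this hypersurface is parallel to $e_1$, since $N_a^2$ is strictly convex. So for each $X_0\in\mathcal X$ there is $B\in\Pi\setminus\{X_0\}$ with $V_1<1$ on $(X_0,B)$.

Let $X$ be near $X_0$, let $d$ be near the direction of $B-X_0$, and let $w$ be small. Uniformly in $\tau$, the function $h_1$ is then negative on the search line exactly on an interval $(X,B')$ with $B'$ near $B$. In particular, $h_2(B')<0$.

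Since $h_2(X)>0$, no backward local step is available. The step therefore passes $B'$ and ends where $h_2=0<h_1$. This is a point of type 2. A finite cover of $\mathcal X$ proves the claim.

By Lemma 2.3(3), $\mathbb P_k(w'<w/2)\to0$ as $w\to0$. After decreasing $p$, we thus have $\Psi(x')\ge\varepsilon_2w/2$ with probability at least $p$. By (5.7), the drift is at least $(p\varepsilon_2/2-CR\varepsilon_1)w$.

Finally, take $\varepsilon_2=p/2$ and then $\varepsilon_1$ small. This gives (5.5) in all four cases. ∎

## 6 Convergence for Gaussian directions

We now show that the exception in Theorem 5.1 cannot be removed. The Newtonian kernel $\Phi(z)=\|z\|^{2-n}$ takes the role usually played by the squared distance to a minimiser.

**Lemma 6.1.** *Let $V$ be convex and coercive, with a minimiser $x^*$. Suppose $\Xi$ is uniform and $\tau_k$ is $\mathcal F_k$-measurable. If $\|x-x^*\|^2>\tau_{\max}(V(x)-V(x^*))$, then*
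$$\mathbb E_k\Phi(x'-x^*)\ge\Phi(x-x^*).$$

*Proof.* The set $D=\{H\le0\}$ is compact and convex, does not depend on $d$, and does not contain $x^*$. It meets the search line in $[x,x']$. Put $f=\Phi(\cdot-x^*)$ and $c_n=2/|S^{n-1}|$. Polar coordinates about $x$ give
$$\mathbb E_kf(x')-f(x)=c_n\int_D\frac{\langle\nabla f(z),z-x\rangle}{\|z-x\|^n}\,\mathrm dz.$$

Now use polar coordinates $z=x^*+r\omega$. The integrand equals $r^{1-n}\partial_r\Phi(x^*+r\omega-x)$. Hence
$$\mathbb E_kf(x')-f(x)=c_n\int\big(\Phi(z^+_\omega-x)-\Phi(z^-_\omega-x)\big)\,\mathrm d\omega.$$
The integral runs over the rays from $x^*$ that meet $D$, and $z^-_\omega$ and $z^+_\omega$ are their entry and exit points.

At both points, $\|z-x\|^2=\tau(V(x)-V(z))$. Since $V$ is nondecreasing along rays from $x^*$, we get $\|z^+_\omega-x\|\le\|z^-_\omega-x\|$. The last integrand is therefore nonnegative. ∎

**Theorem 6.2.** *Let $\Xi$ be Gaussian with matrix $\Sigma$, and take*
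$$\tau_k=\frac{\tilde\tau_k}{\langle\Sigma^{-1}d^k,d^k\rangle},$$
*where $\tilde\tau_k$ is $\mathcal F_k$-measurable and lies between two positive constants. For every coercive convex $V$ and every $x^0$, the iterates converge almost surely to a minimiser.*

*Proof.* In the variable $\Sigma^{-1/2}x$, the method has uniform directions and time steps $\tilde\tau_k$. We may therefore assume $\Sigma=I$. Let $V^*=\min V$.

First, $V(x^k)\to V^*$ almost surely. Indeed, fix $\delta>0$ and a ball on which $V\le V^*+\delta$. The iterates stay in a compact set, so each search line meets this ball with probability bounded below. As long as $V(x^k)\ge V^*+2\delta$, each such line gives a fixed decrease, by Lemma 2.1 and (1.1). This can happen only finitely often.

Next, fix a minimiser $x^*$ and $R\in\mathbb N$, and put $f=\Phi(\cdot-x^*)$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,R]$ and constant on $[2R,\infty)$. Then $h=\chi\circ f$ is bounded, and it is constant on a closed ball of some radius $\varepsilon>0$ about $x^*$.

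From an almost surely finite stopping time on, $\tau_{\max}(V(x)-V^*)\le\varepsilon^2/16$, and so $\|x'-x\|\le\varepsilon/4$. If $\|x-x^*\|\le\varepsilon/2$, then $h(x')=h(x)$. Otherwise Lemma 6.1 applies, and Taylor's formula gives
$$h(x')-h(x)\ge\chi'(f(x))\,\big(f(x')-f(x)\big)-C\|x'-x\|^2.$$
By (1.1), $h(x^k)-C\tau_{\max}V(x^k)$ is a bounded submartingale from that time on. Hence $h(x^k)$ converges almost surely. As $R$ is arbitrary, $\|x^k-x^*\|$ converges almost surely.

We conclude by the argument of Opial [17], in its usual stochastic form (compare [18]). Almost surely, the distances converge for all $x^*$ in a countable dense subset of $\operatorname{argmin}V$, and hence for all minimisers. The iterates have an accumulation point, and it is a minimiser. The distance to that point converges, so its limit is zero. ∎

**Corollary 6.3.** *Let $n\ge3$, and let $\Xi$ have a bounded density and full support. The following are equivalent.*

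1. *The law $\Xi$ is Gaussian.*
2. *Some admissible time step rule makes the iterates converge almost surely for every coercive convex function and every starting point.*
3. *For every coercive convex Lipschitz KL function, there are a nonoptimal starting point and admissible time steps for which the iterates converge with positive probability.*

*Proof.* Theorem 6.2 shows that (1) implies (2), and (2) clearly implies (3). By Theorem 5.1 and Remark 5.2, (3) implies (1). ∎

## 7 Conclusion

Under the hypotheses of [19], convergence to a connected set of stationary points cannot be improved to convergence of the iterates by assuming the KL property. This remains so for convex functions with sharp minima and, with local steps, for semialgebraic functions. In dimension at least three, among laws with a bounded density of full support, the convex obstruction is present exactly for the non-Gaussian laws. In particular, sampling directions from a cube instead of a ball loses the guarantee of convergence.

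We have not treated the plane or unbounded densities. Theorem 6.2 does not cover nonconvex functions, or anisotropic Gaussian directions with unscaled time steps. We also do not know whether a counterexample can be convex and semialgebraic at once.
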